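# Paired Paths and Level Sets: Elementary Proofs for Cascade-Based Graph Rewiring

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the profile-homophily theorem of Chaitanya, Le, and Ruiz: in a stochastic block model (SBM) with a positive profile margin, linking each node to the $k$ nodes with which it shares the most neighbors produces, with high probability, only same-label edges. The proof pairs the two-hop paths to two competing candidates and compares their counts directly. It quotes no concentration theorem, and its only analytic inputs are $z+z^{-1}\ge2$ and $1+t\le e^t$. We also derive the other main-text theorem of that paper, an effective-resistance bound for threshold cascades, by summing Kirchhoff's law over a level set of the voltage. Both arguments strengthen the original statements: the failure probability is exponentially small, and the activation threshold may vary over time.

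## 1 Introduction

Graph learning methods aggregate information along edges, so their accuracy can suffer when adjacent nodes have different labels. Rewiring addresses this by choosing new neighborhoods before training. In the Graph Cascades method of Chaitanya et al. [2026], a node's new neighbors are the nodes most often activated by short contagions started around it.

Two theorems in their main text explain this choice. The first, which we take as the main theorem, shows that ranking by two-hop paths gives a perfectly homophilic graph in a suitable SBM (their Theorem 4.7). Its five-step proof places a threshold between the mean scores for each class, then controls the two sides with Chernoff's and Bernstein's inequalities. The second bounds the effective resistance between a cascade's initial set and any node it activates (their Theorem 4.8). Its proof constructs edge-disjoint paths by max-flow/min-cut and applies Thomson's principle.

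Neither conclusion needs these intermediate objects. A ranking depends only on which of two scores is larger, and the two scores can be compared path by path. An effective resistance is a voltage, and the largest voltage on the active set can be followed as the cascade grows.

We use these observations to prove a comparison bound for any random graph with independent edges (Lemma 4.1), deduce the homophily theorem by a union bound (Theorem 4.2), and prove the resistance bound from its definition (Theorem 4.4). Appendix B also shortens the proof of the multi-hop extension. No result of Chaitanya et al. is assumed.

## 2 Related Work

***Common Neighbors in Block Models.*** Recovering blocks from common-neighbor counts predates cascade rewiring. Sarkar et al. [2015] prove consistency of this heuristic in sufficiently dense block models. Chen and Xu [2016] and Jalali et al. [2015] analyze counting-and-thresholding algorithms.

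The shortest earlier route to the homophily theorem that we know applies the inequality of Hoeffding [1963] to every count and then compares the resulting intervals. Chaitanya et al. themselves use this estimate in their Corollary B.8. That route is brief because it quotes the tail bound, whose proof requires Hoeffding's lemma on moment generating functions. Our argument includes the entire tail estimate, with a check on two bits in place of that lemma.

***Comparing Two Counts.*** We use the exponential-moment method of Chernoff [1952]. The bound $\exp(-(\sqrt\mu-\sqrt\nu)^2)$ is standard for a race between independent Poisson variables; see, for example, Kamath et al. [2015, Appendix A]. Common-neighbor counts from the same seed are dependent. Our observation is that a suitable pairing confines the dependence to individual pairs, where it can only improve the standard estimate.

***Resistance and Level Sets.*** Bounding voltage increments by the current across a level set is an established technique. Benjamini and Kozma [2005] use it to obtain resistance bounds from isoperimetric inequalities. We apply their idea with the levels chosen by activation time.

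## 3 Preliminary Definitions

All graphs are finite, simple, and undirected. For $G=(V,E)$, we write $n=|V|$, $A$ for the adjacency matrix, and $N(u)$ for the neighborhood of $u$. Given node labels $y_u$, the homophily $h_G$ is the fraction of edges whose endpoints have equal labels.

***Top-$k$ Selection.*** The two-hop score of distinct nodes $u,v$ is
$$s_2(u,v):=(A^2)_{uv}=|N(u)\cap N(v)|.$$
Each node $u$ selects $k$ other nodes of highest score, with ties broken arbitrarily. Two nodes are adjacent in $G_2^\star(k)$ if either selects the other.

***Effective Resistance.*** Let $H$ be a graph in which every node has a path to a nonempty set $S$, and let $u\notin S$. Ground $S$ and inject a unit current at $u$. The resulting voltage is the unique function $\varphi$ that vanishes on $S$ and satisfies Kirchhoff's law
$$\sum_{w\in N_H(x)}\bigl(\varphi(x)-\varphi(w)\bigr)=\mathbf 1\{x=u\}\qquad(x\notin S).\tag{1}$$
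The effective resistance between $u$ and the contracted set $S$ is $R^H_{\mathrm{eff}}(S,u):=\varphi(u)$.

## 4 Paired Paths and Level Sets

### 4.1 Label Homophily of Two-Hop Selection

We begin with one seed and two candidates. This comparison requires no block structure.

**Lemma 4.1 (Paired Comparison of Two-Hop Scores).** *Let $G$ be a random graph with independent edges. Let $u,v,w$ be distinct nodes such that $\mu:=\mathbb E\,s_2(u,v)$ exceeds $\nu:=\mathbb E\,s_2(u,w)$. Then*
$$\mathbb P\bigl(s_2(u,v)\le s_2(u,w)\bigr)\le\exp\bigl(-(\sqrt\mu-\sqrt\nu)^2\bigr).$$

*Proof.* See Appendix A.1.

**Setting.** Fix $C\ge2$, a probability vector $\pi$ on $[C]$, and a symmetric matrix $B\in[0,1]^{C\times C}$. In $G\sim\mathrm{SBM}(n,\pi,B)$, exactly $n_a=\pi_an$ nodes have label $a$, and each pair $\{u,v\}$ is an edge independently with probability $B_{y_uy_v}$. We condition on the labels throughout. Let $\mu^{(n)}_{ab}$ be the expected two-hop score of distinct nodes with labels $a,b$. With $D_\pi:=\operatorname{diag}(\pi)$, the profile kernel and its margin are
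$$K:=BD_\pi B^\top,\qquad \Delta_2:=\min_{a\ne b}\,(K_{aa}-K_{ab}).$$

**Theorem 4.2 (Two-Hop Homophily with Exponentially Small Failure Probability).** *For all labels $a,b$, we have $|\mu^{(n)}_{ab}/n-K_{ab}|\le2/n$. Suppose that $\Delta_2>0$ and $n>2/\Delta_2$. Then, with probability at least*
$$1-n^3\exp\Bigl(-\frac{(n\Delta_2-2)^2}{4n}\Bigr),\tag{2}$$
*all distinct nodes $u,v,w$ with $y_u=y_v\ne y_w$ satisfy $s_2(u,v)>s_2(u,w)$. On this event, $h_{G_2^\star(k)}=1$ for every $1\le k\le\min_a(n_a-1)$.*

*Proof.* See Appendix A.2.

The quantity (2) exceeds $1-2n^{-2}$ for all sufficiently large $n$. Theorem 4.2 therefore contains every assertion of Theorem 4.7 of Chaitanya et al.

**Remark 4.3 (Parameters Depending on $n$).** The lemma also recovers the finite-sample content of the original proof. Let $\gamma_n:=\min_{a\ne b}(\mu^{(n)}_{aa}-\mu^{(n)}_{ab})$ be positive, and let $\mu_{\max}:=\max_{a,b}\mu^{(n)}_{ab}$. Lemma 4.1 and a union bound give failure probability at most
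$$n^3\exp\bigl(-\gamma_n^2/(4\mu_{\max})\bigr),$$
even if $C,\pi,B$ vary with $n$. This is at most $n^{-2}$ when $\gamma_n^2\ge20\mu_{\max}\log n$. The original proof uses the two conditions $\gamma_n^2\ge48\mu_{\max}\log n$ and $\gamma_n\ge16\log n$. A direct application of Hoeffding's inequality needs $\gamma_n^2$ to be at least of order $n\log n$, however small $\mu_{\max}$ is.

### 4.2 Effective Resistance and Walk Length

The second result is deterministic. Its idea is that a newly activated node cannot have a voltage much above those of its predecessors, because its supporting edges would then carry more than the available unit of current.

**Setting.** Let $\varnothing\ne S_0\subseteq S_1\subseteq\cdots\subseteq S_\ell$ be the active sets of a cascade in $G$. Assume that every node of $S_t\setminus S_{t-1}$ has at least $\kappa_t\ge1$ neighbors in $S_{t-1}$. Any number of nodes may activate in one step. Write $H$ for the subgraph induced by $S_\ell$, and $T(u)$ for the first $t$ with $u\in S_t$.

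**Theorem 4.4 (Resistance Bound for Varying Thresholds).** *Every $u\in S_\ell\setminus S_0$ satisfies*
$$R^H_{\mathrm{eff}}(S_0,u)\le\sum_{t=1}^{T(u)}\frac1{\kappa_t}.$$
*In particular, if every $\kappa_t$ equals $\kappa$, then $R^H_{\mathrm{eff}}(S_0,u)\le T(u)/\kappa\le\ell/\kappa$.*

*Proof.* See Appendix A.3.

The constant-threshold case is Theorem 4.8 of Chaitanya et al. The general form suits maximum adjacency search, which always activates a node with the most active neighbors and so has a changing threshold. Each step contributes the reciprocal of its own threshold, whereas the constant-threshold bound charges every step at the smallest one.

## 5 Conclusion

Two-hop homophily follows from pairing paths, and the resistance bound follows from summing Kirchhoff's law. The first proof needs no midpoint thresholds, separate tail estimates, or quoted concentration inequalities. The second needs no auxiliary network, max-flow/min-cut theorem, flow decomposition, or variational principle.

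**Limitations.** Like the original theorem, Theorem 4.2 concerns walk counts. It does not resolve the question left open by Chaitanya et al. of proving homophily for their sequential multi-step cascades. Our resistance proof does not construct the short edge-disjoint paths of their Lemma 4.9, which are of separate interest.

## References

I. Benjamini and G. Kozma. A resistance bound via an isoperimetric inequality. *Combinatorica*, 25(6):645–650, 2005. arXiv:math/0212322.

M. Chaitanya, M. Le, and L. Ruiz. Graph Cascades: Contagion-based mesoscopic rewiring for structure-aware graph machine learning. arXiv:2606.05046, 2026.

Y. Chen and J. Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *Journal of Machine Learning Research*, 17, 2016.

H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

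F. R. K. Chung, R. L. Graham, and R. M. Wilson. Quasi-random graphs. *Combinatorica*, 9(4):345–362, 1989.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

A. Jalali, Q. Han, I. Dumitriu, and M. Fazel. Relative density and exact recovery in heterogeneous stochastic block models. arXiv:1512.04937, 2015.

G. M. Kamath, E. Şaşoğlu, and D. Tse. Optimal haplotype assembly from high-throughput mate-pair reads. arXiv:1502.01975, 2015.

P. Sarkar, D. Chakrabarti, and P. Bickel. The consistency of common neighbors for link prediction in stochastic blockmodels. In *Advances in Neural Information Processing Systems*, pages 3016–3024, 2015.

# APPENDIX

## A Proofs of the Main Results

### A.1 Proof of Lemma 4.1

For each $x\notin\{u,v,w\}$, pair the possible path $(u,x,v)$ with $(u,x,w)$. Pair the two remaining paths, $(u,w,v)$ and $(u,v,w)$, with each other. Let $\xi_i$ and $\eta_i$ indicate that the first and second path of the $i$-th pair are present in $G$. Then
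$$s_2(u,v)=\sum_i\xi_i,\qquad s_2(u,w)=\sum_i\eta_i.$$
The pair through $x$ uses only edges from $x$ to $\{u,v,w\}$, and the last pair uses only edges inside $\{u,v,w\}$. These edge sets are disjoint, so the vectors $(\xi_i,\eta_i)$ are mutually independent.

For $0<z\le1$ and $\xi,\eta\in\{0,1\}$,
$$z^{\xi-\eta}\le1+(z-1)\xi+(z^{-1}-1)\eta.\tag{3}$$
Indeed, this is an equality unless $\xi=\eta=1$, when it reads $z+z^{-1}\ge2$. Since $z^d\ge1$ for $d\le0$, taking expectations in (3) and using $1+t\le e^t$ gives
$$
\begin{aligned}
\mathbb P\bigl(s_2(u,v)\le s_2(u,w)\bigr)
&\le\mathbb E\,z^{\sum_i(\xi_i-\eta_i)}
=\prod_i\mathbb E\,z^{\xi_i-\eta_i}\\
&\le\exp\bigl((z-1)\mu+(z^{-1}-1)\nu\bigr).
\end{aligned}
$$
As $z\downarrow\sqrt{\nu/\mu}$, the exponent tends to $-(\sqrt\mu-\sqrt\nu)^2$, including when $\nu=0$. ∎

### A.2 Proof of Theorem 4.2

For distinct nodes $u,v$ with labels $a,b$,
$$\mu^{(n)}_{ab}=\sum_{x\ne u,v}B_{ay_x}B_{by_x}\in[\,nK_{ab}-2,\ nK_{ab}\,],$$
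because the sum over all $x$ equals $nK_{ab}$. This proves the first assertion.

Now take distinct $u,v,w$ with $y_u=y_v\ne y_w$. The means in Lemma 4.1 satisfy $\mu-\nu\ge n\Delta_2-2>0$ and $\mu,\nu\le n$. Hence
$$\sqrt\mu-\sqrt\nu=\frac{\mu-\nu}{\sqrt\mu+\sqrt\nu}\ge\frac{n\Delta_2-2}{2\sqrt n}.$$
The lemma and a union bound over at most $n^3$ triples give (2).

On this event, every node ranks all other members of its class above all nodes outside it. There are at least $k$ such members, so every selected pair has equal labels. Thus $h_{G_2^\star(k)}=1$. ∎

### A.3 Proof of Theorem 4.4

Since each $\kappa_t\ge1$, every node of $H$ has a path to $S_0$. Let $\varphi$ be the voltage in (1) with $S=S_0$, and put $M_t:=\max_{x\in S_t}\varphi(x)$. We have $M_0=0$ and $\varphi(u)\le M_{T(u)}$, so it suffices to show that $M_t-M_{t-1}\le1/\kappa_t$.

Suppose $M_t>M_{t-1}$. The level set $U:=\{x\in S_\ell:\varphi(x)>M_{t-1}\}$ is disjoint from $S_{t-1}$, and hence from $S_0$. Sum (1) over $U$. Edges inside $U$ cancel, leaving
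$$\sum_{x\in U}\ \sum_{w\in N_H(x)\setminus U}\bigl(\varphi(x)-\varphi(w)\bigr)=\mathbf 1\{u\in U\}\le1.$$
Every term on the left is positive. A node of $S_t$ with voltage $M_t$ lies in $U$, so it first activates at time $t$ and has at least $\kappa_t$ neighbors in $S_{t-1}$. Each of these neighbors contributes at least $M_t-M_{t-1}$ to the sum. Therefore $\kappa_t(M_t-M_{t-1})\le1$. ∎

## B Extension to $\ell$-Hop Scores

Chaitanya et al. extend their homophily theorem to longer walks (their Theorem B.5). They separate simple from non-simple walks and apply a concentration bound for dependency graphs. A matrix identity reduces this extension to sums of independent variables. The underlying principle, that degrees and common-neighbor counts control larger counts, is familiar from quasi-random graphs [Chung et al., 1989].

In this appendix only, we use Hoeffding's inequality [Hoeffding, 1963]: if $X$ is a sum of at most $n$ independent $[0,1]$-valued variables, then $\mathbb P(|X-\mathbb EX|\ge t)\le2e^{-2t^2/n}$ for $t>0$.

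**Setting.** In the SBM of Section 4.1, define for $\ell\ge2$
$$s_\ell(u,v):=(A^\ell)_{uv},\qquad K_\ell:=B(D_\pi B)^{\ell-1},\qquad \Delta_\ell:=\min_{a\ne b}\bigl((K_\ell)_{aa}-(K_\ell)_{ab}\bigr).$$
Let $G_\ell^\star(k)$ be the symmetrized top-$k$ graph for $s_\ell$, and set $\delta:=\sqrt{3n\log n}+3$.

**Theorem B.1 (Simultaneous Multi-Hop Homophily).** *With probability at least $1-4n^{-4}$, for all $\ell\ge2$ and all $u\ne v$,*
$$\bigl|n^{1-\ell}s_\ell(u,v)-(K_\ell)_{y_uy_v}\bigr|\le(\ell-1)\delta/n.\tag{4}$$
*On this event, if $\Delta_\ell>2(\ell-1)\delta/n$, then $s_\ell(u,v)>s_\ell(u,w)$ for all distinct $u,v,w$ with $y_u=y_v\ne y_w$, and $h_{G_\ell^\star(k)}=1$ for $1\le k\le\min_a(n_a-1)$. For fixed $\ell$ with $\Delta_\ell>0$, this condition holds for all sufficiently large $n$.*

*Proof.* Define $P_{uv}:=B_{y_uy_v}$ for all $u,v$, including $u=v$. Then $(P^\ell)_{uv}=n^{\ell-1}(K_\ell)_{y_uy_v}$.

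Each entry of $AP$, and each off-diagonal entry of $A^2$, is a sum of at most $n$ independent $[0,1]$-valued variables. Its mean is within $2$ of the corresponding entry of $P^2$. Apply Hoeffding's inequality with $t=\sqrt{3n\log n}$ to these at most $2n^2$ sums. With probability at least $1-4n^{-4}$, all of them are within $\delta-1$ of the corresponding entries of $P^2$.

On this event, consider the telescoping identity
$$A^\ell-P^\ell=A^{\ell-2}(A^2-P^2)+\sum_{j=0}^{\ell-3}A^j(AP-P^2)P^{\ell-2-j},$$
where the sum is empty for $\ell=2$. Multiplication by $A$ or $P$ increases the largest absolute entry of a matrix by a factor of at most $n$. Each of the $\ell-2$ matrices in the sum therefore has entries bounded in absolute value by $n^{\ell-2}\delta$.

The first term obeys the same bound off the diagonal. For $\ell=2$ this is immediate. For $\ell\ge3$, the entries of $A^{\ell-2}$ are at most $n^{\ell-3}$, while each column of $A^2-P^2$ has absolute sum at most $(n-1)(\delta-1)+n\le n\delta$.

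Adding the $\ell-1$ bounds and dividing by $n^{\ell-1}$ proves (4). A margin larger than twice this error gives the stated ranking, and homophily follows as in Appendix A.2. ∎
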